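# Alternating Shuffling without Committees

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating shuffler of Balle, Bell and Gascón places $n$ messages in a square array and permutes its rows and columns in turn. To keep every line permutation secret, their protocol passes each line through a committee of clients. We ask what happens when each line goes to a single client, so that the adversary learns a fraction $\gamma$ of the line permutations in every round.

After $\ell$ rounds, the statistical distance of the whole permutation from uniform is $\mathrm{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(2\lambda))+o(1)$, where $\lambda$ is the expected number of messages that meet exactly two honest shufflers. The permutation therefore becomes hidden after $(\log n+2\log\log n)/\log(1/\gamma)+O(1)$ rounds, when every message has met three. For distance $2^{-\sigma}$, we show that $(1+o(1))(\sigma+\log_2 n)/\log_2(1/\gamma)$ rounds are necessary and sufficient. This yields a uniform shuffle with $O(\sqrt n)$ communication per client. Without dropouts and for $\sigma\ge\log n$, it needs asymptotically fewer sequential shuffles than the committee-based *approximate* shuffler.

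## 1 Introduction

Protocols in the shuffle model of differential privacy (DP) rely on a primitive that hides who sent each message. In a single-server deployment the clients can provide this primitive themselves, by permuting and re-encrypting ciphertexts. The main costs are the number of ciphertexts one client handles and the number of shuffles that run in sequence.

Balle, Bell and Gascón [1] reduce the first cost to $O(\sqrt n)$ with the alternating shuffler, a form of Håstad's square lattice shuffle [6]. Since clients may be corrupt, they shuffle each line with a committee large enough to contain an honest member. The second cost is then the committee size times the number of iterations. This product is why they settle for two iterations, which give only an approximate shuffle.

Committees keep *every* line permutation secret, although only the composition of all the permutations has to be hidden. In this work we remove the committees and determine how quickly the composition becomes hidden when a constant fraction of its factors are exposed.

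Section 2 defines the model, and Section 3 describes the ideas and earlier work. Section 4 states the mixing results, and Section 5 turns them into a protocol. The appendices contain the proofs.

## 2 Setup

### 2.1 Preliminaries

**Alternating shuffling.** Let $n=k^2$. Messages occupy the cells of a $k\times k$ array and are named by their initial cells. The *lines* of round $t$ are the rows if $t$ is odd and the columns if $t$ is even. Round $t$ applies a permutation $g_t$ that acts uniformly and independently on each line. Message $a$ is at $x_t(a)=g_t\cdots g_1(a)$ after round $t$, and its *trajectory* is $(x_0(a),\dots,x_\ell(a))$. The output permutation is $\Pi=x_\ell$.

**Notation.** We write $\mathrm{TV}$ for total variation distance and $\log$ for the natural logarithm. Asymptotics are as $n\to\infty$. A probability is *overwhelming* if it is $1-\exp(-n^{\Omega(1)})$.

### 2.2 Setting & Threat Model

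A *pattern* declares $\gamma k$ lines of every round corrupt and the others honest. It is arbitrary, public and fixed in advance. The fraction $\gamma$ may depend on $n$, but stays in a fixed compact subinterval of $(0,1)$, on which all constants may depend.

The adversary sees the *leak* $L$, which consists of the permutations of all corrupt lines. With $U$ an independent uniform permutation of the cells, we study
$$\Delta(\ell)=\mathrm{TV}\big((L,\Pi),(L,U)\big).$$
If $\Delta(\ell)\le2^{-\sigma}$, then any $(\epsilon,\delta)$-DP protocol that uses one uniform shuffle of $n$ messages remains $(\epsilon,\delta+(1+e^\epsilon)2^{-\sigma})$-DP with this shuffler.

A message *hops* in round $t$ if its line in that round is honest. The expected number of messages with exactly two hops is
$$\lambda=\lambda(\ell)=n\binom{\ell}{2}(1-\gamma)^2\gamma^{\ell-2}.$$

## 3 Overview of Contributions

**Why two hops are not enough.** Call a trajectory a *route* if it has exactly two hops and is consistent with $L$. Given $L$, each route is followed with probability $1/k^2=1/n$. This is also the probability that a uniform permutation joins its two ends by accident. At the threshold there are about $\lambda n$ routes. A uniform permutation matches $\mathrm{Poi}(\lambda)$ of them, while $\Pi$ matches as many by accident and another $\mathrm{Poi}(\lambda)$ because they were followed. We prove that asymptotically the adversary has no better test.

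**Revealing messages one at a time.** Given the trajectories of some messages, the position of the next one evolves by repeated averaging. An $L^2$ analysis contracts its deviation from uniform by $\sqrt\gamma$ per round, which loses a factor of two in the number of rounds. We obtain the true rate $\gamma$ by working in $L^\theta$ with $\theta$ close to $1$. For the Poisson limit we also split the averaging process by the number of hops.

**The last messages.** Averaging slows down when few unrevealed messages remain. We show that a constant fraction of the messages, those that hop in each of the first $O(1)$ rounds, are by then almost perfectly shuffled among themselves. They never need to be revealed, and they provide cover for all the others.

### 3.1 Related Work and Round Complexity

Håstad [6] proved that $O(1+\sigma/\log n)$ rounds suffice when nothing leaks. For parallel mix networks, Klonowski and Kutyłowski [9] showed that a corrupt server slows mixing substantially. Goodrich and Mitzenmacher [5] handle corrupt servers with a sum-of-squares potential for the position of one message. Ingo, Druschel and Garg [8] study passively compromised servers under an $(\epsilon,\delta)$ notion of message indistinguishability. Mironov [11] finds a sharp threshold for the full permutation in public networks of random switches whose settings are all secret. To our knowledge, neither a sharp threshold nor a limit profile was known for the alternating shuffler with corrupt lines.

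We borrow several tools. Revealing cards one at a time is standard in analyses of cryptographic shuffles [7]. Our averaging process is close to that of [5], and Lemma 11 is in the spirit of the chi-squared method [4]. Lemma 6 is a quantitative variant of the passage from partial to full permutations in OpenAI's work on the Thorp shuffle [12]. We prove it because we need a polynomial rate. Poisson profiles also occur for random transpositions [13], where they come from untouched cards.

The table compares protocols without dropouts, for $\sigma\ge\log n$ and $g=\log_2(1/\gamma)$. Its first two entries follow from requiring an honest member in one committee and in $2\sqrt n$ committees, respectively.

| Protocol | Shuffle | Ciphertexts per shuffler | Sequential shuffles |
|---|---|---|---|
| Amortized [1] | uniform | $n$ | $\approx\sigma/g$ |
| Two-round alternating [1] | approximate | $\sqrt n$ | $\approx(2\sigma+\log_2n)/g$ |
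| Alternating [1, 6] | uniform | $\sqrt n$ | $O(\sigma+\sigma^2/\log n)$ |
| Theorem 4 | uniform | $\sqrt n$ | $(1+o(1))(\sigma+\log_2n)/g$ |

The order $O(\sigma+\log n)$ alone can also be reached by repeating the third protocol with committees of size $O(\log n)$. Our contribution is the exact constant, attained with no committees.

## 4 Properties of Alternating Shuffling with Corrupt Lines

### 4.1 The Cost of Statistical Security

**Theorem 1.** *Uniformly over patterns and over $\sigma\ge1$, the least $\ell$ with $\Delta(\ell)\le2^{-\sigma}$ is*
$$(1+o(1))\,\frac{\sigma+\log_2n}{\log_2(1/\gamma)}.$$
*For $\sigma=O(\log n)$, the error is an additive $O(\log\log n)$.*

To first order, hiding the entire permutation costs no more than ensuring that no message is traced from start to finish.

### 4.2 Every Message Needs Three Honest Shufflers

**Theorem 2.** *Uniformly over patterns and over $\ell\ge2$,*
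$$\Delta(\ell)=\mathrm{TV}\big(\mathrm{Poi}(\lambda),\mathrm{Poi}(2\lambda)\big)+o(1).$$
*In particular, for fixed $\delta\in(0,1)$, the least $\ell$ with $\Delta(\ell)\le\delta$ is*
$$\frac{\log n+2\log\log n}{\log(1/\gamma)}+O(1).$$

The pattern plays no role in the limit. Corrupting the same rows and columns throughout is asymptotically no better or worse than corrupting fresh ones in each round.

### 4.3 Corrupt Lines Must Not Choose Their Permutations

In both theorems the corrupt permutations are public but random. That randomness is needed.

**Proposition 3.**

1. *If corrupt lines know the pattern and choose their permutations, the adversary can learn the final cells of $\gamma^2n$ messages, for every $\ell$.*
2. *If each line is independently left unpermuted with probability $\gamma$, then $\mathrm{TV}(\Pi,U)\ge(1-1/k)\gamma^{\lfloor\ell/2\rfloor}$.*

Thus, for $\sigma\gg\log n$, shufflers that do nothing cost asymptotically at least twice as many rounds as shufflers that shuffle and disclose the result.

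## 5 Implementation without Committees

The server can remove both attacks at no cost in interaction. As in [1], it is semi-honest and colludes with a static set of at most $\gamma n$ malicious clients. We keep the key generation and decryption of [1], including their committees. We replace the shuffling phase by $\ell$ repetitions of the following steps.

1. The server sends each row to an independently and uniformly chosen client.
2. The client returns the row permuted and re-encrypted, with a Bayer–Groth proof [3]. If no valid reply arrives, the server keeps the old row.
3. After the replies are fixed, the server tosses fresh coins and applies a public uniform permutation to each row. It then transposes the array.

We treat the encryption and the proofs as ideal. An honest client's permutation is therefore secret, and a malicious client can only choose a permutation.

**Theorem 4.** *Fix $\gamma>0$ and $\alpha\ge0$ with $\gamma+\alpha<1$. Suppose the honest clients that drop out lie in a set of at most $\alpha n$ clients fixed in advance. For a suitable*
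$$\ell=(1+o(1))\,\frac{\sigma+\log_2n}{\log_2(1/(\gamma+\alpha))},$$
*the output permutation is within $2^{-\sigma}$ of an independent uniform one, jointly with the adversary's view of the shuffling phase. If $\sigma\le n^{1/5}$, then with probability $1-o(1)$ no client shuffles more than four rows.*

The dropout assumption is stronger than in [1], where the adversary may drop honest clients adaptively. Here such an adversary could follow a message by dropping its honest shufflers. Aborting on a missing reply prevents this attack, but gives up robustness.

## 6 Conclusion

The alternating shuffler tolerates any constant fraction of exposed lines, and its threshold is governed by the messages with only two hops. Two questions remain.

**What Are the Concrete Round Counts?** Our results are asymptotic, and the constants in Lemma 7 are large. A deployment would need explicit bounds.

**What Is the Threshold with Idle Lines?** Proposition 3 shows that idle lines behave differently from exposed ones. We have not proved a matching upper bound.

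## A Proofs for Section 4

In all lemmas about the shuffler, $\ell\le K\log n$ for a constant $K$. Constants $c,C$ may change from line to line, and $n$ is sufficiently large.

### A.1 Pinning and Averaging

A *pinning* $\tau$ prescribes the trajectories of at most $J$ messages, where $J\ge1$ is a constant. Write $\mathbb P^\tau$ for the conditional law. All estimates below are uniform in $\tau$, with constants depending on $J$ and $K$.

Under $\mathbb P^\tau$ the line permutations remain independent, and each is a uniform bijection on at least $k-J$ unpinned cells. Put $\gamma_+=\gamma k/(k-J)$, so that $\gamma_+^\ell\sim\gamma^\ell$. We use two facts.

**(F1)** Given the rounds before $t$, round $t$ sends an unpinned message into any specified line of round $t+1$ with probability at most $1/(k-J)$. It sends it into a corrupt line with probability $\gamma+O(1/k)$, and at most $\gamma_+$. Two unpinned messages both enter corrupt lines with probability at most $\gamma_+^2$.

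**(F2)** Let $H$ be a set of at least $n^{0.9}$ unpinned messages, determined by the rounds up to $t-2$, and put $b=|H|/(2k)$. With overwhelming probability round $t$ is *balanced*, meaning that each honest line contains at least $b$ messages of $H$. Indeed, each count is conditionally a sum of independent indicators, one per line of round $t-1$, with mean at least $|H|/k-J$.

For a fixed set $H$ of unpinned messages, let $\mathcal F_H$ be generated by $L$ and the trajectories of all messages outside $H$. Given $\mathcal F_H$, the sets $x_t(H)$ are known, and honest lines act on them by independent uniform bijections.

A *ghost* for $a\in H$ starts on $a$ and rides on messages. Whenever its carrier is in an honest line, and before that line is shuffled, the ghost moves to a uniformly chosen message of $H$ in the line. Given all the $g_t$, its trajectory has the conditional law of $a$'s trajectory given $\mathcal F_H$.

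The carrier's transition operator in round $t$ is $A_t=A_t^{c}+A_t^{h}$, acting on $\mathbb R^H$. The operator $A_t^c$ keeps the entries in corrupt lines and zeroes the rest. The operator $A_t^h$ averages within each honest line and zeroes the rest. Both are determined by the rounds before $t$, and
$$\mathbb P^\tau\big(\Pi(a)=z\mid\mathcal F_H\big)=(A_\ell\cdots A_1\delta_a)(\Pi^{-1}z),\qquad z\in\Pi(H).$$

In the estimates below we set all three operators to zero in an unbalanced round. Wherever (F2) applies, this changes the quantities of interest by $\exp(-n^{\Omega(1)})$.

**Lemma 5.** *Let $t\ge2$ and $1\le\theta\le2$. Let $u\in\mathbb R^H$ be determined by the rounds up to $t-2$, and put $m=|\sum_au(a)|$. Taking expectations over round $t-1$,*
$$\mathbb E\|A^c_tu\|_\theta^\theta\le\gamma_+\|u\|_\theta^\theta,\qquad \mathbb E\|A^h_tu\|_\theta^\theta\le Cb^{1-\theta}\big(\|u\|_\theta^\theta+k^{1-\theta}m^\theta\big).$$
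*If $u\ge0$, then also $\mathbb E\|A_t^cu\|_1^2\le\gamma_+^2m^2+\|u\|_2^2$.*

*Proof.* The first and last bounds follow from (F1).

For the second, let $X_{ij}$ be the value of $u$ on the message that line $i$ of round $t-1$ sends into line $j$ of round $t$, taking $u=0$ outside $H$. Put $S_j=\sum_iX_{ij}$. Then $\|A_t^hu\|_\theta^\theta\le b^{1-\theta}\sum_j|S_j|^\theta$.

Independent centred variables satisfy $\mathbb E|\sum_i Y_i|^\theta\le2\sum_i\mathbb E|Y_i|^\theta$ by [2]. Hence
$$\sum_j\mathbb E|S_j-\mathbb ES_j|^\theta\le C\sum_{i,j}\mathbb E|X_{ij}|^\theta=C\|u\|_\theta^\theta .$$

Let $s_i$ be the sum of $u$ over line $i$. We have $\mathbb EX_{ij}=s_i/k$, except on at most $J$ lines, where the error is at most $|s_i|/k$. By Hölder's inequality,
$$|\mathbb ES_j|\le m/k+(Jk)^{1-1/\theta}\|u\|_\theta/k.$$
Raise this to the power $\theta$ and sum over $j$. ∎

Since $A_t^cu$ and $A_t^hu$ have disjoint supports, every $u$ with sum zero satisfies
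$$\mathbb E\|A_tu\|_\theta^\theta\le(\gamma_++Cb^{1-\theta})\|u\|_\theta^\theta. \tag{1}$$

We also use the standard *hybrid bound*. Reveal trajectories one at a time. The distance of the sequence of end cells from a uniform injection is at most the sum, over messages, of the expected distance of the next end cell from uniform on the remaining cells.

### A.2 Some Messages Are Shuffled in Constant Time

**Lemma 6.** *Let $T\ge6$ and $m\ge 6$, and let $\mu_1,\dots,\mu_T$ be laws on $S_m$ with mean sign zero. Suppose that for each $\mu_t$ there is a partition of $[m]$ into six blocks such that the restriction to the complement of each block is within $\varepsilon$ of a uniform injection. Then $\mu_T*\dots*\mu_1$ is within $C_T(\varepsilon+m^{1-T/4})$ of uniform.*

*Proof.* Write $d_\rho$ for the dimension of an irreducible representation $\rho$. We use the fact that $\sum_\rho1/d_\rho$ is bounded by an absolute constant over all symmetric groups [10].

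Fix $\mu=\mu_t$. For each block $B$, delete all cosets $gS_B$ whose mass exceeds twice their uniform mass. This removes mass at most $12\varepsilon$ in total. Call the remainder $\nu$, and put $\hat\nu(\rho)=\sum_g\nu(g)\rho(g)$.

Let $e_\alpha$ be the central idempotent of an irreducible representation $\alpha$ of $S_B$, so that $\sum_h|e_\alpha(h)|^2=d_\alpha^2/|S_B|$. Plancherel's formula, followed by the triangle inequality on each coset, gives
$$d_\rho\|\hat\nu(\rho)\rho(e_\alpha)\|_{HS}^2\le m!\sum_g|(\nu*e_\alpha)(g)|^2\le m!\sum_{gS_B}\nu(gS_B)^2\frac{d_\alpha^2}{|S_B|}\le2d_\alpha^2 .$$

Restrict $\rho$ to the product of the six groups $S_B$. Each irreducible constituent is a tensor product with some factor of dimension at most $d_\rho^{1/6}$. Hence the commuting projections $\rho(e_\alpha)$, over all blocks and all $\alpha$ with $d_\alpha\le d_\rho^{1/6}$, sum to at least the identity. For these $\alpha$ we have $d_\alpha^2\le d_\rho^{1/2}/d_\alpha$. It follows that $\|\hat\nu(\rho)\|_{HS}^2\le Cd_\rho^{-1/2}$.

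The measure $\nu_T*\dots*\nu_1$ is obtained from $\mu_T*\dots*\mu_1$ by deleting mass at most $12T\varepsilon$. Its sign coefficient is therefore at most $12T\varepsilon$ in absolute value. All representations other than the trivial and sign representations have dimension at least $m-1$. By Plancherel's formula, the squared $L^2$ distance of its density from $1$ is at most
$$2(12T\varepsilon)^2+C^T\sum_{d_\rho>1}d_\rho^{1-T/2}\le C_T(\varepsilon^2+m^{2-T/2}).\qquad∎$$

In the next two lemmas, $R$ is the set of unpinned messages starting in $r\ge k^{0.99}$ given columns.

**Lemma 7.** *For every $D$ there is a constant $w$ with the following property. Suppose no pinned message hops in rounds $1,\dots,w$. Let $\Lambda\subseteq R$ consist of the messages that hop in all these rounds. Let $\mathcal G$ record $\Lambda$ and the positions of all other messages up to round $w$. With overwhelming probability, $|\Lambda|\ge crk$ and the law of $x_w|_\Lambda$ given $\mathcal G$ is within $n^{-D}$ of a uniform bijection onto $x_w(\Lambda)$.*

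*Proof.* The pinning does not affect the honest lines of these rounds. Put
$$Z_t=x_t(\Lambda),\quad \kappa=(1-\gamma)k,\quad r_t=(1-\gamma)^{t-1}r,\quad d=r_w,\quad \eta=k^{-1/3}.$$
Write $\approx$ for equality up to a factor $1+O(\eta)$. Given $\mathcal G$, the honest lines map their cells of $Z_{t-1}$ to their cells of $Z_t$ by independent uniform bijections, because any choice of these bijections leaves $\mathcal G$ unchanged.

*Step 1: the occupied cells form expanders.* For $1\le t<w$, view $Z_t$ as a bipartite graph between the honest lines of round $t$ (left) and those of round $t+1$ (right). We claim that, with overwhelming probability, all degrees are $\approx d$ and all left codegrees are $\approx d^2/\kappa$.

Let $\Lambda_t\subseteq R$ consist of the messages that hop in rounds $1,\dots,t$. Suppose each honest line of round $t$ holds $\approx r_t$ of them, as is true for $t=1$. They exit on independent uniform subsets of these lines. By Chernoff bounds for independent and hypergeometric sampling, the graph $Y_t=x_t(\Lambda_{t+1})$ has degrees $\approx r_{t+1}$ and left codegrees $\approx r_{t+1}^2/\kappa$. All the means are $\Omega(k^{0.98})$, so these estimates hold with overwhelming probability. This continues the induction.

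Now condition on all the sets $x_t(\Lambda_t)$. The bijections within lines remain independent and uniform. Work backwards from $Z_{w-1}=Y_{w-1}$. Given $Z_{t+1}$, each right vertex of $Y_t$ independently keeps a uniform subset of $\approx d$ of its edges, and the result is $Z_t$. An edge is kept with probability $\approx d/r_{t+1}$. Two edges at the same right vertex are both kept with probability $\approx(d/r_{t+1})^2$. Another Chernoff bound proves the claim.

The biadjacency matrix $M$ of $Z_t$ therefore satisfies $MM^\top=(d^2/\kappa)\mathbf 1\mathbf 1^\top+E$, where the absolute row sums of $E$ are $O(\eta d^2)$. Hence
$$\|M\|\le2d,\qquad\|M^\top s\|_2^2\le C\eta d^2\|s\|_2^2\quad\text{for }s\perp\mathbf 1. \tag{2}$$

*Step 2: mixing.* Fix $\mathcal G$ with these properties. Split the $w=Tw'$ rounds into $T$ windows of length $w'$. The windows apply independent bijections between sets of size $|\Lambda|\approx\kappa d$, which we identify with $[|\Lambda|]$. Each bijection has mean sign zero, since its law is invariant under exchanging two inputs in the same line.

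Partition the starting cells of a window into six blocks, each with at least $d/7$ cells in every honest line of the window's first round. Fix a block and reveal the messages outside it one at a time. Let $H$ be the unrevealed set at some stage.

If every honest line of one round holds at least $\beta d$ messages of $H$, with $\beta>0$ constant, then with overwhelming probability every honest line of the next round holds at least $\beta d/2$. Thus all honest lines of the window hold at least $cd$. As before, we zero the averaging operator when this fails.

Let $u\in\mathbb R^H$ have sum zero, and define $s_i$ and $S_j$ as in Lemma 5. Then $\|s\|_2^2\le2d\|u\|_2^2$ and $\sum_j\operatorname{Var}S_j\le\|u\|_2^2$. Moreover $\mathbb ES_j=\sum_iM_{ij}s_i/d_i$, where $d_i\approx d$ is the degree of $i$. Writing $s_i/d_i=s_i/d+O(\eta|s_i|/d)$ and using (2), we get $\sum_j(\mathbb ES_j)^2\le C\eta\|s\|_2^2$. One round of averaging therefore multiplies $\mathbb E\|u\|_2^2$ by at most $(1+C\eta d)/(cd)=O(\eta)$.

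Start from the distribution of the next message after the window's first round, minus its mean. By Cauchy–Schwarz and the hybrid bound, Lemma 6 applies with $\varepsilon=O(n^{3/2}\eta^{(w'-1)/2})$. Take $w'$ and $T$ to be sufficiently large constants. ∎

**Lemma 8.** *There are constants $w,C$ such that, if no pinned message hops in rounds $1,\dots,w$, the expected distance of the law of $\Pi|_R$ given $\mathcal F_R$ from a uniform bijection onto $\Pi(R)$ is at most $|R|\gamma^\ell(\log n)^C$.*

*Proof.* Choose $D$ with $n^{-D}\le\gamma^{K\log n}$, and take $w$ from Lemma 7. The claim is trivial for $\ell\le w+1$.

At a cost of $2n^{-D}$, we may assume that $|\Lambda|\ge crk$ and that $x_w|_\Lambda$ is exactly uniform given $\mathcal G$. This replacement does not alter the data generating $\mathcal F_R$.

Condition on $\mathcal G$ and reveal $\mathcal F_R$. Then reveal the messages of $R\setminus\Lambda$ one at a time. The unrevealed set always contains $\Lambda$, so $b\ge n^{1/4}$ and (F2) applies from round $w+2$ onwards.

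Take $\theta=1+\zeta$ with $\zeta=4\log\log n/\log n$, so that $b^{1-\theta}\le1/\log n$. The centred distribution of the next message after round $w+1$ has $\theta$-norm at most $2$. By (1), the final centred vector $u$ satisfies
$$\mathbb E\|u\|_\theta^\theta\le4(\gamma_++C/\log n)^{\ell-w-1}=O(\gamma^\ell).$$
By Hölder's and Jensen's inequalities,
$$\mathbb E\|u\|_1\le Cn^{\zeta}\gamma^{\ell(1-\zeta)}\le\gamma^\ell(\log n)^C.$$

Apply the hybrid bound. Once only $\Lambda$ remains, its messages are uniformly arranged on the remaining cells, because $x_w|_\Lambda$ is uniform and independent of the later rounds. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Lemma 8, with $r=k$ and no pinning, gives
$$\Delta(\ell)\le n\gamma^\ell(\log n)^{C_K}\qquad\text{for }\ell\le K\log n. \tag{3}$$
This proves the upper bound for $\sigma=O(\log n)$.

Consider two consecutive groups of rounds. Let $\mu,\mu'$ be the laws of their permutations given their leaks, and let $\upsilon$ be the uniform law. Then $\mu'*\mu-\upsilon=(\mu'-\upsilon)*(\mu-\upsilon)$, and the two leaks are independent. Hence $2\Delta$ is submultiplicative over groups of rounds. Similarly, $\Delta$ is nonincreasing in $\ell$.

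If $\ell>K\log n$, split the rounds into at most $3\ell/(K\log n)$ groups of lengths $\ell_i\le K\log n$. By (3),
$$2\Delta(\ell)\le\prod_in^2\gamma^{\ell_i}\le(\gamma e^{6/K})^\ell.$$
Thus $\Delta(\ell)\le n^{1+o(1)}(\gamma e^{6/K})^\ell$ for all $\ell$. Since $K$ is arbitrary, the upper bound follows.

*Lower bound.* Let $N_0$ count the messages that never hop, and put $y=\mathbb EN_0=n\gamma^\ell$. With no pinning, (F1) holds with $\gamma$ in place of $\gamma_+$. Hence $\mathbb EN_0^2\le y+y^2$ and $\mathbb P(N_0>0)\ge y/(1+y)$.

On this event, $L$ identifies such a message and its final cell. The permutation $U$ agrees with that prediction with probability $1/n$. So $\Delta(\ell)\ge(1-1/n)\,y/(1+y)$. If $\Delta(\ell)\le2^{-\sigma}\le1/2$, it follows that $n\gamma^\ell\le4\cdot2^{-\sigma}$. ∎

### A.4 Proof of Theorem 2

First suppose that $\lambda(\ell)$ converges to a limit in $(0,\infty)$, which we also denote by $\lambda$. Then $\ell=\Theta(\log n)$ and $\gamma^\ell=\Theta(1/(n\ell^2))$.

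Call a trajectory *short* if it has at most two hops, and *long* otherwise. Call it *critical* if it has exactly two hops, in rounds $s<t$ with $s,\ t-s,\ \ell-t\ge\sqrt\ell$. By (F1), the following holds under any pinning.

**(F3)** An unpinned message starting in a corrupt row is short with probability $(1+o(1))\lambda/(\gamma n)$, and is critical with the same asymptotic probability. One starting in an honest row is short with probability $o(1/n)$.

Fix a pinning $\tau$ of critical trajectories, possibly empty. List the unpinned messages column by column as $a_1,a_2,\dots$. Let $R$ consist of those in the last $\lceil k^{0.99}\rceil$ columns, and let $a_1,\dots,a_N$ be the others. Put $H_i=\{a_i,a_{i+1},\dots\}$, $h_i=|H_i|$ and $\mathcal F_i=\mathcal F_{H_i}$. This order makes round 1 balanced for every $H_i$ with $i\le N$. For $z\in\Pi(H_i)$, define
$$\varepsilon_i=\mathbb P^\tau(a_i\text{ short}\mid\mathcal F_i),\qquad v_i(z)=\mathbb P^\tau(a_i\text{ long},\ \Pi(a_i)=z\mid\mathcal F_i),$$
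$$\psi_i(z)=h_iv_i(z)-(1-\varepsilon_i),\qquad\chi_i=\frac1{h_i}\sum_z\psi_i(z)^2.$$
Note that $\sum_z\psi_i(z)=0$.

**Lemma 9.** $\sum_{i\le N}\mathbb E\chi_i=O(1/\ell)$.

*Proof.* Fix $i$ and put $h=h_i$. Then $b=h/(2k)\ge k^{0.99}/3$ and $h\ge b^2$. If $a_i$ never hops, then $\chi_i=0$. Its first hop is in round $s$ with probability $O(\gamma^s)$. Condition on this event and on the rounds before $s$, which determine it.

Split the ghost's distribution according to whether it has made one, two, or at least three hops. The three parts start from $y_s=A_s^h\delta_{a_i}$ and $y'_s=y''_s=0$, and evolve by
$$y_t=A^c_ty_{t-1},\qquad y'_t=A^c_ty'_{t-1}+A^h_ty_{t-1},\qquad y''_t=A_ty''_{t-1}+A^h_ty'_{t-1}.$$

Write $[u]_p=(\mathbb E\|u\|_p^2)^{1/2}$. For $u\ge0$, Lemma 5 and conservation of mass give
$$[A^c_tu]_2\le\sqrt{\gamma_+}\,[u]_2,\qquad[A_t^cu]_1\le\gamma_+[u]_1+[u]_2,$$
$$[A^h_tu]_2\le C\big(b^{-1/2}[u]_2+h^{-1/2}[u]_1\big),\qquad[A_t^hu]_1\le[u]_1.$$

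We have $\|y_s\|_1\le1$ and $\|y_s\|_2\le b^{-1/2}$. Put $q=t-s$. Solving the recursions in turn gives
$$[y_t]_2=O(\gamma^{q/2}b^{-1/2}),\qquad[y_t]_1=O(\gamma^q+\gamma^{q/2}b^{-1/2}),$$
$$[y'_t]_2=O(\ell\gamma^{q/2}b^{-1}),\qquad[y'_t]_1=O\big((q+1)\gamma^q+\gamma^{q/2}b^{-1/2}\big).$$
Both $b^{-1/2}$ and $\ell h^{1/2}b^{-3/2}$ are $O(1/\ell)$, so
$$[A^h_{t+1}y'_t]_2=O\Big(h^{-1/2}\gamma^{q/2}\big((q+1)\gamma^{q/2}+1/\ell\big)\Big).$$

Let $u_t$ be $y''_t$ minus its mean. Centring commutes with $A_t$ and does not increase the 2-norm. By (1),
$$[u_{t+1}]_2\le(\gamma_++C/b)^{1/2}[u_t]_2+[A^h_{t+1}y'_t]_2.$$
Since $\sum_{q\le\ell}\big((q+1)\gamma^{q/2}+1/\ell\big)=O(1)$, we get $[u_\ell]_2=O(h^{-1/2}\gamma^{(\ell-s)/2})$.

When all rounds are balanced, $\chi_i=h\|u_\ell\|_2^2$. Summing over $s$ gives $\mathbb E\chi_i=O(\ell\gamma^\ell)=O(1/(n\ell))$. ∎

**Lemma 10.** $\sum_{i\le N}\varepsilon_i\to\lambda$ *in* $L^1(\mathbb P^\tau)$.

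*Proof.* Put $\varepsilon'_i=\mathbb P^\tau(a_i\text{ critical}\mid\mathcal F_i)\le\varepsilon_i$ and $p_i=\mathbb E\varepsilon_i'$. Fix $\beta\in(0,1)$ and let $S=\sum_{i\le(1-\beta)n}\varepsilon'_i$. By (F3), $\mathbb ES\to(1-\beta)\lambda$ and $\mathbb E\sum_{i\le N}\varepsilon_i\le\lambda+o(1)$. Since $\beta$ is arbitrary, it suffices to prove $\operatorname{Var}S\to0$.

Let $i\le j\le(1-\beta)n$, and take the ghost for $a_i$ in $H_i$. Then
$$\mathbb E\,\varepsilon_i'\varepsilon_j'=\mathbb P^\tau(\text{the ghost and }a_j\text{ are both critical}).$$
Add a critical trajectory of $a_j$ to the pinning. By (F2), we may assume that every honest line holds $\Omega(k)$ messages of $H_i$. While the ghost's carrier is not $a_j$, (F1) applies to the ghost.

Suppose $i<j$. The probability that the ghost is critical and never boards $a_j$ is at most $(1+o(1))p_i$. Otherwise it first boards $a_j$ at one of that message's two hops, in a round $t\ge\sqrt\ell$. To do so and be critical, it must hop at most once before round $t$, enter the line of $a_j$, and choose $a_j$. This has probability $O(t\gamma^t\cdot k^{-1}\cdot k^{-1})=o(1/n)$. Hence
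$$\mathbb E\,\varepsilon_i'\varepsilon_j'\le(1+o(1))p_ip_j+o(p_j/n).$$

Suppose $i=j$. After the last hop of $a_i$, the ghost is on $a_i$ with probability $O(1/k)$. Otherwise it spends the remaining $\sqrt\ell$ or more rounds on unpinned messages, and stays short with probability $o(1)$. Hence $\mathbb E(\varepsilon'_i)^2=o(p_i)$.

Summing gives $\mathbb ES^2\le(\mathbb ES)^2+o(1)$. ∎

Let $\mathbb Q^\tau$ be the law of $(L,\pi)$, where $L$ is drawn from $\mathbb P^\tau$ and $\pi$ is an independent uniform permutation agreeing with the end cells of $\tau$.

**Lemma 11.** *Uniformly over sets $\mathcal A$ of pairs $(L,\pi)$,*
$$\mathbb P^\tau\big((L,\Pi)\in\mathcal A,\ \text{all unpinned messages are long}\big)\le e^{-\lambda}\mathbb Q^\tau(\mathcal A)+o(1).$$

*Proof.* Put $z_i=\Pi(a_i)$ and $W=\prod_{i\le N}h_iv_i(z_i)$. Let $G$ be the event that $a_1,\dots,a_N$ are long. On $G$ we have $W>0$ and
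$$\log W\le\sum_{i\le N}\big(\psi_i(z_i)-\varepsilon_i\big).$$

Let $\xi_i=\psi_i(z_i)\mathbf 1[a_i\text{ long},\ \psi_i(z_i)\le1]$. Since $v_i=(1-\varepsilon_i+\psi_i)/h_i$ and $\psi_i$ sums to zero,
$$\mathbb P^\tau(a_i\text{ long},\ \psi_i(z_i)>1\mid\mathcal F_i)\le2\chi_i,\qquad\mathbb E[\xi_i\mid\mathcal F_i]\le\chi_i,\qquad\mathbb E[\xi_i^2\mid\mathcal F_i]\le2\chi_i.$$
Thus $\sum_i\xi_i$ is at most $\sum_i\chi_i$ plus a martingale of variance at most $2\sum_i\mathbb E\chi_i$. By Lemmas 9 and 10, outside an event of probability $o(1)$, the event $G$ implies $W\le e^{-\lambda}+o(1)$.

Let $\varphi(L,z_1,\dots,z_N)$ be the probability of landing in $\mathcal A$ when $R$ is placed uniformly on the remaining cells. Since $|R|\gamma^\ell=n^{-\Omega(1)}$, Lemma 8 bounds the probability in the statement by
$$\mathbb E[\mathbf 1_G\varphi]+o(1)\le(e^{-\lambda}+o(1))\,\mathbb E[\mathbf 1_G\varphi/W]+o(1).$$

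For every $f\ge0$,
$$\mathbb E\Big[\frac{\mathbf 1[a_i\text{ long}]\,f(z_i)}{h_iv_i(z_i)}\,\Big|\,\mathcal F_i\Big]\le\frac1{h_i}\sum_{z\in\Pi(H_i)}f(z).$$
The set $\Pi(H_i)$ depends only on $\tau$ and $z_1,\dots,z_{i-1}$. Applying this inequality for $i=N,\dots,1$ gives $\mathbb E[\mathbf 1_G\varphi/W]\le\mathbb Q^\tau(\mathcal A)$. ∎

We now assemble the proof. Write $P$ and $Q$ for the laws of $(L,\Pi)$ and $(L,U)$. Recall that a route is a two-hop trajectory consistent with $L$. Let $X(L,\pi)$ count the messages $a$ for which some route joins $a$ to $\pi(a)$.

*Counting routes.* Given $L$, each route is followed with probability $1/n$. The number of routes is therefore at most $n\,\mathbb E[\#\text{short messages}\mid L]$. By Lemma 10 with no pinning, and by (F3) for the messages of $R$, this is at most $(\lambda+o(1))n$ on a set $\mathcal L$ of leaks of probability $1-o(1)$.

*Followed routes are unique.* Call a route *unique* if no other route has the same ends. Pin a critical trajectory with hops in rounds $s<t$. Given $L$, the initial cell determines a route up to its first hop, and the final cell determines it after its last hop. Another route with the same ends must therefore use the same honest lines in rounds $s$ and $t$.

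This requires one of the other $k-1$ messages leaving the first of these lines to stay in corrupt lines until it enters the second. By (F1), that has probability $O(\gamma^{t-s})=o(1)$. Together with (F3), this shows that with probability $1-o(1)$ every short message follows a unique critical route.

*Summing over pinnings.* More than $J$ messages are short with probability at most $(\lambda+o(1))/J$. Otherwise, decompose according to the pinning $\tau$ formed by all the short trajectories. Applying (F3) repeatedly shows that $\sum_\tau\mathbb P(\tau)=O_J(1)$, where the sum is over critical pinnings of size at most $J$.

For each such $\tau$, apply Lemma 11 to the part of $\mathcal A$ on which $L\in\mathcal L$ and $\tau$ consists of unique routes. If $|\tau|=j$ and $\pi$ agrees with $\tau$, then
$$\mathbb P(\tau)\,\mathbb Q^\tau(L,\pi)=\frac{\mathbb P(L)\,\mathbb P(\tau\mid L)}{(n-j)!}\le\frac{\mathbb P(L)\,(k-J)^{-2j}\,n^j}{n!}=(1+o(1))\,Q(L,\pi).$$
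At most $\binom Xj$ sets of $j$ unique routes agree with $\pi$. Define the measure $P'=e^{-\lambda}2^X\mathbf 1_{\mathcal L}\,Q$. Summing over $j$ and letting $J\to\infty$ slowly, we obtain
$$P(\mathcal A)\le(1+o(1))P'(\mathcal A)+o(1)\quad\text{uniformly in }\mathcal A. \tag{4}$$

*Identifying the limit.* Put $m_j=\mathbb E_Q\big[\binom Xj\mathbf 1_{\mathcal L}\big]$. The bound on the number of routes gives, for $j\le n$,
$$m_j\le\frac{((\lambda+o(1))n)^j}{j!\;n(n-1)\cdots(n-j+1)}.$$
Hence $\limsup m_j\le\lambda^j/j!$ for each $j$, and $m_j\le(e(\lambda+1))^j/j!$ for all $j$. The total mass of $P'$, which is $e^{-\lambda}\sum_jm_j$, is therefore at most $1+o(1)$.

Together with (4), this gives $\|P-P'\|_1\to0$. In particular the mass of $P'$ tends to $1$, which forces $m_j\to\lambda^j/j!$ for every $j$. By the method of factorial moments, $X$ converges in law to $\mathrm{Poi}(\lambda)$ under $Q$. Since $e^{-\lambda}2^x$ is the likelihood ratio of $\mathrm{Poi}(2\lambda)$ to $\mathrm{Poi}(\lambda)$,
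$$\Delta(\ell)=\mathbb E_Q\big(1-e^{-\lambda}2^X\big)_++o(1)\longrightarrow\mathrm{TV}\big(\mathrm{Poi}(\lambda),\mathrm{Poi}(2\lambda)\big).$$

*Other values of $\ell$.* By passing to subsequences, it remains to treat $\lambda(\ell)\to\infty$ and $\lambda(\ell)\to0$. For $\ell\ge2$ the function $\lambda(\ell)$ is unimodal, with $\lambda(2)\to\infty$ and $\lambda(\ell+1)\ge\gamma\lambda(\ell)$. Fix $c>0$ and let $\ell'$ be the last round with $\lambda(\ell')\ge c$. Then $\lambda(\ell')\le c/\gamma$, so the result applies to $\ell'$.

If $\lambda(\ell)\to\infty$, then eventually $\ell\le\ell'$ and $\Delta(\ell)\ge\Delta(\ell')$. Letting $c\to\infty$ gives $\Delta(\ell)\to1$. If $\lambda(\ell)\to0$, then eventually $\ell>\ell'$, and letting $c\to0$ gives $\Delta(\ell)\to0$. Finally, solving $\lambda(\ell)=\Theta(1)$ gives the stated threshold. ∎

### A.5 Proof of Proposition 3

For part 1, track $\gamma k$ messages in each corrupt line of round 1. Each corrupt line sends one of its tracked messages into each corrupt line of the next round. Every corrupt line then again holds exactly $\gamma k$ tracked messages, so no tracked message ever hops.

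For part 2, the row of a message can change only in even rounds. In each such round, independently of the past, it is left unchanged with probability $\gamma$ and is otherwise resampled uniformly. The message therefore ends in its initial row with probability $1/k+(1-1/k)\gamma^{\lfloor\ell/2\rfloor}$, compared with $1/k$ under $U$. ∎

## B Proof of Theorem 4

Give the adversary control of the potential dropouts as well, and condition on the assignment of lines to clients. Let $h$ be a client's permutation, taken to be the identity if there is no valid reply. Let $\rho$ be the permutation that the server then applies.

Since $\rho$ is drawn after the replies are fixed, the compositions $g=\rho h$ are independent and uniform. On an honest line, $g$ is also independent of $\rho$. The adversary's view can thus be simulated from $L$: announce $\rho=gh^{-1}$ on a corrupt line, and an independent uniform $\rho$ on an honest one. It suffices to bound the average of $\Delta$ over assignments.

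By Hoeffding's inequality, with overwhelming probability each of $K\log n$ rounds has at most $\gamma'k$ corrupt lines, where $\gamma'k=\lceil(\gamma+\alpha)k+k^{2/3}\rceil$. Declaring further lines corrupt can only increase $\Delta$, and $(\gamma')^\ell\sim(\gamma+\alpha)^\ell$ for $\ell\le K\log n$. So (3) holds on average with $\gamma+\alpha$ in place of $\gamma$. Assignments in different groups of rounds are independent, so the upper bound of Appendix A.3 goes through unchanged.

Finally, if $\sigma\le n^{1/5}$, there are at most $n^{3/4}$ assignments. Some client receives five of them with probability at most $n\,(n^{-1/4})^5=o(1)$. ∎
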